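# De-anonymization of Arbitrary Graphs: Conditional Hardness and a Barrier to NP-Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract** Two anonymized social networks are commonly modeled as independent random subsamples of one underlying graph. If this graph comes from a standard random model, the subsamples can often be matched efficiently. We study the same problem for an arbitrary underlying graph. Assume that noisy 4XOR with $\nu$ variables and $\nu^{2-\gamma}$ equations is hard for every constant $\gamma>0$ and every constant noise rate. We show that then no polynomial-time algorithm matches even an $\varepsilon$-fraction of the edges or of the vertices. This holds on graphs of bounded degree, for every constant $\varepsilon>0$, and for all constant edge retention probabilities below 1. Under the analogous assumption for equations with eight variables modulo 3, and if only edges are subsampled, exhaustive search identifies all but an $\varepsilon$-fraction of the vertices of the hard graphs. On the other hand, for a suitable constant $c>0$, matching a $c$-fraction of the edges is not NP-hard under non-adaptive black-box reductions, unless the polynomial hierarchy collapses. Finally, exact matching is as hard as a worst-case lattice problem even if only $n^\varepsilon$ random edges are deleted from a known graph.

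**Keywords** Social networks · Graph isomorphism · Average-case complexity · Network privacy

## 1 Introduction

Suppose that a company publishes the friendship graph of its users. It removes all names, drops each friendship with probability 1%, and shuffles the vertices. An attacker owns an equally incomplete copy of the same network, with the names attached. Had no edge been dropped, the attacker would face Graph Isomorphism. This problem is solvable in quasipolynomial time [6], and in polynomial time for bounded degrees [22]. Does the missing percent make a difference?

For many random networks it does not. Bringmann, Friedrich and Krohmer [10] match subsamples of Chung–Lu graphs in quasilinear time from few seeds, and their experiments indicate that the method also works on other topologies. They point out that subsampling is what separates their problem from Graph Isomorphism. This leaves open whether subsampling is harmless on *every* network. In this paper we give evidence that it is not, and we show that the resulting hardness is unlikely to be NP-hardness.

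### 1.1 Model

We use the subsampling model of [10, 20], but allow the underlying graph $G$ to be arbitrary. It has $n$ vertices and $m$ edges and is unknown to the algorithm. For $i\in\{1,2\}$, the *view* $G_i$ keeps each vertex with probability $\sigma_i$ and each edge between kept vertices with probability $\rho_i$. All choices are independent, and the vertices of each view are randomly permuted.

An *alignment* $\pi$ is a partial injection from $V(G_1)$ to $V(G_2)$. Its *overlap* $\mathrm{ov}(\pi)$ is the number of edges that it maps to edges. The *true alignment* matches the two copies of every vertex that survives twice. Its expected overlap is $\rho_1\rho_2\sigma_1^2\sigma_2^2\,m$. We say that $\pi$ *identifies* a vertex if it matches this vertex as the true alignment does.

### 1.2 Theoretical Results

Our first result rests on the standard hypothesis $\mathrm H(q,k)$. It says that random noisy equations over $\mathbb F_q$ with $k$ variables each are hard below the spectral threshold; see Sect. 2.2. For $q=2$ this is the noisy $k$XOR problem. We write a.a.s. for "with probability $1-o(1)$".

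**Theorem 1** *Assume $\mathrm H(q,k)$ for some prime $q$ and some even $k\ge4$. Fix $\rho_1,\rho_2\in(0,1)$, $\sigma_1,\sigma_2\in(0,1]$ and $\varepsilon>0$. There is a polynomial-time samplable sequence of random graphs $G$ of bounded maximum degree, with $n\to\infty$, that has the following properties.*

*(a) Every randomized polynomial-time algorithm, given $(G_1,G_2)$, a.a.s. outputs an alignment that has overlap at most $\varepsilon m$ and identifies at most $\varepsilon n$ vertices.*

*(b) No such algorithm distinguishes $(G_1,G_2)$ with constant advantage from a certain random pair in which a.a.s. all alignments have overlap at most $\varepsilon m$.*

*(c) If $q\ge3$, $k\ge8$ and $\sigma_1=\sigma_2=1$, then a.a.s. every bijection of maximum overlap identifies at least $(1-\varepsilon)n$ vertices.*

Thus 98% of the edges may be common to both views while no efficient algorithm matches 1% of them. In case (c), the anonymity is purely computational.

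One would like to assume only $\mathrm P\ne\mathrm{NP}$. Our second result shows that the usual way of doing so fails.

**Theorem 2** *For all rates $\rho_i,\sigma_i\in(0,1]$ and every $\alpha\in(0,1)$ there are constants $c>0$ and $C$ with the following property. Call a procedure a* de-anonymizer *if, for every $G$ with $m\ge C$, it finds an alignment of overlap at least $cm$ with probability at least $1-\alpha$. If vertices are subsampled, we require this only for graphs of maximum degree at most $m/C$. Then every language with a randomized non-adaptive black-box reduction to de-anonymization lies in $\mathrm{AM}\cap\mathrm{coAM}$.*

*For fixed $\alpha$, the constant $c$ can be chosen arbitrarily close to 1 if all rates are sufficiently close to 1.*

In particular, there is no such reduction from an NP-hard problem unless the polynomial hierarchy collapses [8]. The reduction may ask about arbitrary pairs of graphs, and it need not know an underlying graph for any of them. For $\rho_1,\rho_2<1$, Theorems 1 and 2 concern the same task. Under their hypotheses, this task is intractable but not NP-hard under non-adaptive reductions.

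Our third result needs only a worst-case assumption. It concerns exact matching when very few edges are deleted.

**Theorem 3** *For every $\varepsilon>0$ there are polynomial-time samplable random graphs $G$, and rates $\rho_2=\rho_2(n)$ and $\sigma_2=1$, such that $G_2$ a.a.s. lacks at most $n^\varepsilon$ edges of $G$ and the following holds. Suppose that a polynomial-time algorithm, given $G$ and $G_2$, embeds $G_2$ into $G$ with probability bounded away from zero. Then the shortest independent vectors problem (SIVP) on all $d$-dimensional lattices can be approximated within a factor $\tilde O(d^{3/2})$ in randomized polynomial time.*

The graphs in Theorem 3 have unbounded degrees.

### 1.3 Seeds

A power-law degree distribution and high-degree seeds do not by themselves remove the hardness. Add to the graph of Theorem 1 a disjoint Chung–Lu graph on a sufficiently small constant fraction of the vertices. The degrees of the union have a power-law tail, and the $n^{0.01}$ largest degrees lie in the new part. A reduction can generate this part itself and reveal its true alignment. Hence part (a) remains true, with $2\varepsilon$, even if these vertices are given as seeds. A guarantee like that of [10] therefore needs more than the tail of the degree sequence.

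Our hard graphs are specially constructed. We claim no hardness for Chung–Lu or Erdős–Rényi graphs themselves.

### 1.4 Description of the Proofs

Linear equations can be encoded as an isomorphism problem by the construction of Cai, Fürer and Immerman [11]. Two obstacles arise in our setting.

First, the violated equations must look exactly like independent edge deletions. We achieve this by making a few gadgets of $G$ complete bipartite. Then every pair of subsampled gadgets is possible under every alignment, and the pair can be sampled exactly from one slightly noisy equation.

Second, in the usual construction a wrong alignment still preserves most edges. Repetition would amplify the gap, but it reuses equations and so destroys the independence of the noise. We use every equation at most once. We cut the equations into halves and pack the halves into clusters that contain many more equations than variables. Just below the spectral threshold, a theorem of Erdős guarantees such a packing.

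Theorem 2 rests on a self-test. From one view we can produce two sparser independent views of $G$, together with their true alignment. Thus the first view alone predicts how well any fixed algorithm performs on the unknown $G$. This lets us build a de-anonymizer that uses brute force only on inputs that a given reduction rarely produces.

### 1.5 Related Work

Structural de-anonymization was demonstrated by Narayanan and Shmatikov [25]. Provably efficient algorithms exist for preferential attachment graphs [20], Chung–Lu graphs [10, 31], Erdős–Rényi graphs with sufficient correlation [24], and inhomogeneous random graphs with small noise [15]. Statistical limits for inhomogeneous models are studied in [27, 29]. For Erdős–Rényi graphs with small correlation, the evidence for hardness comes from low-degree polynomials [14].

Worst-case approximate isomorphism is studied in [5, 12, 23]. In particular, Makarychev, Manokaran and Sviridenko [23] show a gap of $1-\varepsilon$ versus $\varepsilon$ for adversarial errors, assuming the Unique Games Conjecture. Closest to Theorem 1 is the work of O'Donnell, Wright, Wu and Zhou [26]. Under Feige's hypothesis [17], they show that overlap $1-\varepsilon$ cannot be told from overlap $1-\varepsilon_0$, where $\varepsilon_0$ is a small universal constant. In their instances the mismatched edges sit at the violated equations, so they do not arise from independent deletions. We follow [26] in combining linear equations with the asymmetry of a random base graph. Theorem 1 obtains an arbitrarily large gap under independent subsampling, from a stronger hypothesis.

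Transforming one noise distribution into another, and cloning a sample, are standard tools in average-case reductions [9]. Sharad and Danezis [28] train de-anonymization attacks on subgraphs of known graphs, which is the idea behind our self-test. Theorem 2 follows the tradition of [7] and uses the sampling protocol of [19]. Theorem 3 uses Ajtai's problem [1].

### 1.6 Organization

Section 2 states the hypothesis and the results we cite. In Sect. 3 we construct the hard graphs, and in Sect. 4 we simulate their views. Section 5 proves Theorem 1. Theorems 2 and 3 are proved in Sects. 6 and 7.

## 2 Preliminaries

### 2.1 Conventions

Except in Sect. 7, all rates are rational constants. We ignore the exponentially small errors that arise when rational probabilities are sampled from random bits.

A *non-adaptive black-box reduction* is a randomized polynomial-time algorithm that first prepares all of its queries and then receives the answers. It must err with probability at most $1/3$ on every input, whenever the queries are answered by independent runs of any de-anonymizer. The de-anonymizer may be randomized and computationally unbounded.

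### 2.2 Noisy Linear Equations

Consider $k$ groups of $\nu$ variables over $\mathbb F_q$. A random left-hand side contains one uniform variable from each group, each with a uniform nonzero coefficient. An instance has $M=\lfloor\nu^{k/2-\gamma}\rfloor$ independent left-hand sides.

In the *planted* case we draw a uniform assignment and evaluate each left-hand side. Each value is then replaced by a uniform field element with probability $\eta$. In the *null* case all right-hand sides are uniform.

**Hypothesis $\mathrm H(q,k)$** *For all constants $\gamma,\eta>0$, every randomized polynomial-time algorithm distinguishes the two cases with advantage $o(1)$.*

The more common version without groups implies this one, since we may split the variables into groups and keep the equations that meet every group. Hypotheses of this kind appear in [2, 4, 17] and, for general fields, in [13]. Spectral methods succeed at about $\nu^{k/2}$ equations [3], and sum-of-squares lower bounds hold below that number [21].

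We use $r$ independent assignments with the same left-hand sides, where $r$ is a constant. Variables and right-hand sides then take values in $\mathbb F_q^r$, and each coordinate is perturbed independently. This version is hard as well. Indeed, replace the coordinates by uniform ones one at a time; a distinguisher for one step can sample all other coordinates itself.

### 2.3 Tools

Besides Hoeffding's inequality, we use four published results.

**Lemma 1** (Erdős [16]) *Fix $j,s\ge2$. For large $x$, every $j$-uniform hypergraph with $x$ vertices and at least $x^{j-1/s^{j-1}}$ edges contains a complete $j$-partite hypergraph with parts of size $s$.*

**Lemma 2** (Witsenhausen [30]) *Let $(X_i,Y_i)$ be independent pairs of finite random variables. Suppose that each pair has squared maximal correlation at most $\theta$. Then $\mathrm{Var}(\mathbb E[F(Y)\mid X])\le\theta\,\mathrm{Var}(F(Y))$ for every function $F$.*

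**Lemma 3** (Haitner, Mahmoody and Xiao [19], depth two) *Let* Sam *be an oracle with two kinds of requests. The first returns a uniformly random string $w$. The second takes such a string $w$ and a circuit $\Phi$, and returns a fresh uniformly random $w'$ with $\Phi(w')=\Phi(w)$. If a randomized polynomial-time algorithm decides $L$ with bounded error using a constant number of rounds of requests, then $L\in\mathrm{AM}\cap\mathrm{coAM}$.*

**Lemma 4** (Gentry, Peikert and Vaikuntanathan [18], following [1]) *Let $\ell$ and $\beta$ be polynomially bounded in $d$, and let $p\ge\beta\cdot\omega(\sqrt{d\log d})$ be prime. Suppose that, for uniform $A\in\mathbb Z_p^{d\times\ell}$, a polynomial-time algorithm finds with constant probability a nonzero integer vector $g$ with $Ag\equiv0\pmod p$ and $\|g\|_2\le\beta$. Then SIVP can be approximated in the worst case within a factor $\beta\cdot\tilde O(\sqrt d)$ in randomized polynomial time.*

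## 3 The Hard Networks

### 3.1 Parameters

We may assume $\varepsilon<1$. Let $j=k/2$. Choose $r$ such that $P:=q^r\ge8/\varepsilon$, and write $\Sigma=\mathbb F_q^r$. For an integer $s$ put
$$D=s^j,\qquad Q=P^{js}.$$
Choose a rational $\zeta$ with
$$3\sqrt{(\ln Q)/D}\le\zeta\le4\sqrt{(\ln Q)/D},$$
and put $\xi=P\zeta$. As $s\to\infty$ we have $\xi=O(s^{(1-j)/2})$ and $1/D=o(\zeta)$. Fix $s$ so large that
$$D\ge10,\qquad 33/D\le\zeta,\qquad \xi\le\varepsilon/8.$$
For part (c) we have $j\ge4$, so $s\xi\to0$, and we also require $12s\xi\le\varepsilon\rho_1\rho_2$.

Finally, let $\gamma=1/(2s^{j-1})$, so that there are $M=\lfloor\nu^{j-\gamma}\rfloor$ equations. The noise rate $\eta$ is chosen in Sect. 4. From now on only $\nu$ tends to infinity.

### 3.2 Packing the Equations

The *left half* of an equation consists of its variables in the first $j$ groups. The *right half* consists of the others. List the left halves in their given order and the right halves in random order. The two lists are independent. Given both, the equations form a uniformly random perfect matching between them.

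A *cluster* consists of $s$ variables from each of the $j$ groups of one side, together with $D$ halves, one for each way of choosing a variable per group. We call these halves the *slots* of the cluster. In each list we greedily form clusters from unused halves, as long as this is possible. Different clusters may share variables, but not halves. The procedure takes polynomial time, and it looks neither at the matching nor at the coefficients.

Let $N$ be the total number of clusters. An equation whose halves both lie in clusters joins a left and a right cluster. We discard all other equations, and also all equations that join the same two clusters as another equation. What remains is a simple bipartite graph $B$ on the clusters. We identify its edge set $E$ with the remaining equations.

**Lemma 5** *A.a.s. $|E|=(1-o(1))M$ and $ND=(2-o(1))M$. In particular, only $o(|E|)$ slots are unused, and $2|E|\le ND\le3|E|$.*

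*Proof* When the procedure stops, the unused halves of a list contain no complete $j$-partite hypergraph with parts of size $s$. Indeed, each part of such a hypergraph would lie in one group, so it would form a cluster. By Lemma 1, there are $O(\nu^{j-2\gamma})=o(M)$ distinct unused halves. The expected number of pairs of equal halves is $O(M^2/\nu^j)=o(M)$. So a.a.s. all but $o(M)$ halves lie in clusters. The expected number of pairs of equations joining the same two clusters is $O(N^2D^4/M^2)=O(1)$. □

The next lemma shows that little overlap can be gained by moving clusters.

**Lemma 6** *A.a.s. the following holds for every map $\varphi:V(B)\to V(B)$ that is injective on each side. At most $\zeta|E|$ edges $uv\in E$ satisfy both $\varphi(u)\varphi(v)\in E$ and $(\varphi(u),\varphi(v))\ne(u,v)$.*

*Proof* By Lemma 5 we have $11N\le33|E|/D\le\zeta|E|$. So it suffices to prove the bound $11N$.

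At most $N$ of the edges in question have $\varphi(u)=v$ and $\varphi(v)=u$. Suppose that there are more than $10N$ others. Draw an arc from each of them to its image, which is a different edge. All outdegrees are at most 1 and all indegrees are at most 2, so each arc meets at most four others. Hence there are $2N$ disjoint arcs. They give $2N$ pairs of clusters which, together with their images, form $4N$ distinct edges of $B$.

Condition on the two lists. Any $4N$ prescribed pairs of clusters are all adjacent with probability at most
$$\left(\frac{D^2}{M-4N}\right)^{4N}=\left(\frac{O(1)}{N}\right)^{4N},$$
since $M\ge ND/2\ge5N$. There are at most $N^N$ maps $\varphi$, and at most $\binom{N^2}{2N}\le(eN/2)^{2N}$ choices of the pairs. The total probability is $(O(1)/N)^N=o(1)$. □

From now on we condition on the variables of all equations and on $B$, and assume Lemmas 5 and 6. The coefficients remain independent and uniform.

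We will repeatedly use the following consequence of Hoeffding's inequality. If $Z$ is a sum of at most $|E|$ independent indicator variables, then
$$\Pr\big[|Z-\mathbb EZ|>\zeta|E|\big]\le2e^{-2\zeta^2|E|}\le2Q^{-6N}.\tag{1}$$
Thus any $(Q+1)^{2N}$ such sums are a.a.s. all within $\zeta|E|$ of their means.

### 3.3 The Underlying Graph

A *label* of a cluster assigns an element of $\Sigma$ to each of its $js$ variables. The labels form a group $\Lambda$ of order $Q$. For $e=uv\in E$, let $L_e(a,b)\in\Sigma$ be the value of the left-hand side of $e$ under label $a$ of $u$ and label $b$ of $v$. The map $L_e$ is linear and surjective.

The graph $G$ has vertex set $V=V(B)\times\Lambda$, so $n=NQ$. We call $\{u\}\times\Lambda$ the *fiber* of $u$. For each $e=uv\in E$, we independently draw a uniform *offset* $c_e\in\Sigma$ and declare $e$ *free* with probability $\zeta/2$.

- If $e$ is free, we join the fibers of $u$ and $v$ completely.
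- Otherwise we join $(u,a)$ to $(v,b)$ exactly if $L_e(a,b)=c_e$.

The maximum degree is at most $DQ$. The graph uses only the left-hand sides of the equations, and it can be sampled in polynomial time.

Put $m_0=|E|Q^2/P$. A.a.s. at most $\zeta|E|$ equations are free. Then they account for at most $\xi m_0$ edges, and
$$m_0\le m\le(1+\xi)m_0.$$

We also need a graph $G'$ for the null case. It has the same base graph and the same free equations as $G$, but new independent uniform offsets $c'_e$.

## 4 Simulating the Subsampling

Let $g_u\in\Lambda$ be the restriction of the planted assignment to cluster $u$. The noiseless right-hand side of $e=uv$ is $z_e=L_e(g_u,g_v)$. The *shift* $(u,a)\mapsto(u,a+g_u)$ turns the offset $c_e$ into $c_e+z_e$. The reduction knows only a noisy version $y_e$ of $z_e$. The next lemma shows that this suffices.

**Lemma 7** *Let $\eta>0$ be a sufficiently small constant. There is a randomized polynomial-time algorithm that turns an instance into two graphs on subsets of $V$, such that:*

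1. *In the planted case they are distributed as independent subsamples of $G$, with the shift applied to the second.*
2. *In the null case they are distributed as independent subsamples of $G$ and of $G'$.*

*Proof* For $e\in E$ and $z\in\Sigma$, define a random pair of subsets of $\Lambda\times\Lambda$ as follows. With probability $\zeta/2$, start with two copies of $\Lambda\times\Lambda$. Otherwise start with $\{L_e=c\}$ and $\{L_e=c+z\}$ for a uniform $c$. Then subsample the first set with rate $\rho_1$ and the second with rate $\rho_2$.

Let $W_e$ be the stochastic matrix whose row $z$ is the distribution of this pair. There are only constantly many such matrices. Since $0<\rho_1,\rho_2<1$, the first alternative can produce every pair of subsets. Hence all entries of $W_e$ are at least a positive constant that does not depend on $\eta$.

Let $T$ be the matrix whose entry $(z,y)$ is the probability that the noise turns $z$ into $y$. It is doubly stochastic and tends to the identity as $\eta\to0$. For small $\eta$, the matrix
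$$W'_e=T^{-1}W_e$$
therefore has nonnegative entries, and its rows sum to 1.

For each $e$ independently, the algorithm draws a pair from row $y_e$ of $W'_e$. It uses this pair as the edges between the two fibers of $e$ in the two graphs. Finally it subsamples the vertices with rates $\sigma_1$ and $\sigma_2$.

In the planted case, condition on the assignment. The pair for $e$ is then distributed as row $z_e$ of $TW'_e=W_e$, independently for all $e$. This proves the first claim.

In the null case $y_e$ is uniform. Since $T$ is doubly stochastic, $W'_e$ and $W_e$ have the same average row. So the pair is distributed as for an independent uniform $z_e$, which proves the second claim. □

We fix such an $\eta$ with $r\eta\le\varepsilon/8$. After random permutations, the planted output is exactly a pair of views of $G$. Up to these permutations, its true alignment is the shift.

## 5 Quality Analysis

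There are too many bijections of $V$ for a union bound over the offsets. We first break each bijection into pieces that have short descriptions.

### 5.1 Sections

Let $\pi$ be a bijection of $V$. Consider the bipartite multigraph that has, for each $x\in V$, an edge from the fiber of $x$ to the fiber of $\pi(x)$. It is $Q$-regular, so by König's theorem it splits into $Q$ perfect matchings. Hence we can partition $V$ into $V_1,\dots,V_Q$ such that each $V_i$ and each $\pi(V_i)$ contains exactly one vertex of every fiber.

A *section* consists of the left vertices of some $V_i$ and the right vertices of some $V_{i'}$. There are $Q^2$ sections. Each edge of $G$ lies in exactly one of them, and each vertex lies in exactly $Q$.

A section contains one vertex $(u,a_u)$ of every fiber. Write its image as $(\varphi(u),a'_u)$. Then $\varphi$ is injective on each side, so Lemma 6 applies.

Call an edge *local* if $\pi$ keeps both of its endpoints in their fibers. Summing Lemma 6 over all sections, we see that for every $\pi$,
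$$\text{at most }\xi m_0\text{ non-local edges of }G\text{ are mapped to edges of }G\text{ or }G'.\tag{2}$$

**Lemma 8** *A.a.s. every bijection of $V$ maps at most $\varepsilon m_0/2$ edges of $G$ to edges of $G'$.*

*Proof* Fix labelings $a,a'\in\Lambda^N$. The events
$$L_e(a_u,a_v)=c_e\quad\text{and}\quad L_e(a'_u,a'_v)=c'_e$$
hold together with probability $P^{-2}$, independently for all $e=uv$. By (1), a.a.s. they hold together for at most $(P^{-2}+\zeta)|E|$ equations, for all $a,a'$ simultaneously.

This bounds the preserved local edges of non-free equations in one section. Over all sections we get at most $(1/P+\xi)m_0$ such edges. Free equations and non-local edges add at most $\xi m_0$ each. Finally, $1/P+3\xi\le\varepsilon/2$. □

### 5.2 Efficient Algorithms

*Proof of Theorem 1(a) and (b)* Every alignment of subsamples of $G$ and $G'$ extends to a bijection of $V$. Therefore (b) follows from Lemmas 7 and 8 and the hypothesis.

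For (a), run the given algorithm on the permuted output of Lemma 7 and undo the permutations. Call the resulting alignment $\pi$. In the null case, a.a.s. $\mathrm{ov}(\pi)\le\varepsilon m_0/2$. This condition can be checked in polynomial time. By the hypothesis, it therefore also holds a.a.s. in the planted case.

It remains to bound the number of identified vertices. We use the following test. For each $a\in\Lambda$ and each side of $B$, guess labels for the clusters on this side. If $\pi(u,a)=(u,a')$, the guess for $u$ is $a'-a$; otherwise it is $0$. Then give each cluster on the other side a label that satisfies as many of its equations $L_e=y_e$ as possible. Accept if one of these $2Q$ labelings satisfies at least $\varepsilon|E|/2$ equations.

In the null case, (1) shows that a.a.s. no labeling satisfies more than $(1/P+\zeta)|E|\le\varepsilon|E|/4$ equations. So the test a.a.s. rejects.

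In the planted case, suppose that $\pi$ identifies more than $\varepsilon NQ$ vertices. Then for some $a$ and some side, more than $\varepsilon N/2$ guesses equal $g_u$. By Lemma 5, these clusters are incident to at least $(\varepsilon-o(1))|E|$ equations. A.a.s. at most $2r\eta|E|\le\varepsilon|E|/4$ equations are affected by noise. Using the planted labels on the other side would satisfy all remaining equations at these clusters. The labels chosen by the test do at least as well, so the test accepts.

By the hypothesis, $\pi$ therefore identifies more than $\varepsilon n$ vertices only with probability $o(1)$. □

### 5.3 Exhaustive Search

For $q\ge3$, the random coefficients make $G$ robustly asymmetric. Let $Y(\pi)$ be the set of local edges of $G$ that $\pi$ maps to edges of $G$.

**Lemma 9** *Let $q\ge3$. A.a.s. every bijection $\pi$ of $V$ that moves $x$ vertices satisfies*
$$|Y(\pi)|\le\Big(1-\frac{x}{2sn}+3\xi\Big)m_0.$$

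*Proof* Describe a section by $a\in\Lambda^N$ and $a'\in(\Lambda\cup\{\bot\})^N$, where $a'_u=\bot$ means that the vertex leaves its fiber. Fix $a$ and $a'$, and let $\mu$ be the number of clusters with $a'_u\ne a_u$.

Call $e=uv$ *disturbed* if $a'$ equals $\bot$ at an endpoint of $e$, or if $a$ and $a'$ differ on a variable of $e$. Each variable of a cluster occurs in $D/s$ of its slots. So at least $\mu D/(2s)-o(|E|)$ equations are disturbed.

Call $e$ *broken* if $L_e(a_u,a_v)=c_e$ and, in addition, either $a'$ equals $\bot$ at an endpoint or $L_e(a'_u,a'_v)\ne c_e$. We claim that a disturbed equation is broken with probability at least $1/(2P)$.

The first condition has probability $1/P$, whatever the coefficients are. This settles the case of $\bot$. Otherwise, pick a variable of $e$ on which $a$ and $a'$ differ, and fix all other coefficients. At most one of the $q-1\ge2$ values of the remaining coefficient gives $L_e(a_u,a_v)=L_e(a'_u,a'_v)$. This proves the claim.

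These events are independent for different $e$. By (1), a.a.s. all pairs $(a,a')$ break at least
$$\frac{\mu D}{4sP}-2\zeta|E|$$
equations. Now sum over the sections of $\pi$. The values of $\mu$ add up to $Qx$. Since $n=NQ$ and $ND\ge2|E|$, the total is at least $(x/(2sn)-2\xi)m_0$.

Exactly $m_0$ pairs of vertices satisfy $L_e=c_e$ for their equation $e$, and each broken equation in a section marks one such pair. An edge of $Y(\pi)$ is either an unmarked pair of this kind or belongs to a free equation. The free equations contribute at most $\xi m_0$ edges. □

*Proof of Theorem 1(c)* Name the vertices of both views by $V$, so that the true alignment is the identity. Put $\rho=\rho_1\rho_2$, and fix a graph $G$ that satisfies the above bounds.

The set $Y(\pi)$ and the images of its edges depend only on the restriction of $\pi$ to the vertices that stay in their fibers. There are at most $(Q+1)^n$ such restrictions. For each of them, the edges of $Y(\pi)$ count toward $\mathrm{ov}(\pi)$ independently with probability $\rho$.

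We have $|Y(\pi)|\le2m_0$. By Hoeffding's inequality, the count exceeds $\rho|Y(\pi)|+\xi m_0$ with probability at most
$$e^{-\xi^2m_0}\le e^{-3PQn\ln Q}.$$
This is small enough for a union bound. Together with (2) and Lemma 9, we obtain that a.a.s. every $\pi$ satisfies
$$\mathrm{ov}(\pi)\le\rho\Big(1-\frac{x}{2sn}\Big)m_0+5\xi m_0.$$
The identity a.a.s. has overlap at least $(\rho-\xi)m_0$. So a bijection of maximum overlap has $x/n\le12s\xi/\rho\le\varepsilon$. □

## 6 A Barrier to NP-Hardness

In this section the underlying graph is arbitrary. We show that a reduction can be run with Sam in place of a de-anonymizer.

### 6.1 The Self-Test

Put $\theta=\alpha^3/8$ and $\rho=\min\{\rho_1,\rho_2\}$. Choose a rational $\hat\rho\in(0,1]$ such that $t=1-(1-\hat\rho)^2$ satisfies
$$t\le\rho\qquad\text{and}\qquad t(1-\rho)\le\theta\rho(1-t).\tag{3}$$
Choose $\hat\sigma$ in the same way for $\min\{\sigma_1,\sigma_2\}$. If the relevant minimum is 1, we choose the value 1. Let $c$ be any positive constant below $\hat\rho^2\hat\sigma^4$. If all rates are close to 1, then $\hat\rho$, $\hat\sigma$ and $c$ can be chosen close to 1.

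A *thin view* is a view with rates $\hat\rho$ and $\hat\sigma$. We describe two ways of obtaining two independent thin views. Both end by permuting the vertices of each graph at random.

- $\mathrm{Thin}(G_1,G_2)$ keeps each vertex of $G_i$ with probability $\hat\sigma/\sigma_i$, and each remaining edge with probability $\hat\rho/\rho_i$.
- $\mathrm{Split}(G_1)$ gives each edge of $G_1$ an independent pair of bits. A pair $b\ne(0,0)$ has probability $\Pr[(\beta_1,\beta_2)=b]/\rho_1$, where $\beta_1,\beta_2$ are independent Bernoulli variables with mean $\hat\rho$. This is possible since $t\le\rho_1$. Vertices get pairs in the same way, with $\hat\sigma$ and $\sigma_1$. The $i$th output consists of the vertices whose $i$th bit is 1, and of the edges between them whose $i$th bit is 1.

Both procedures can be applied to any graphs. Unlike Thin, the procedure Split knows the true alignment of its output.

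Let $\mathcal A$ be any randomized procedure that maps pairs of graphs to alignments. We say that $\mathcal A$ *fails* if its output has smaller overlap than the true alignment. For a graph $H$, let $f(H)$ be the probability that $\mathcal A$ fails on $\mathrm{Split}(H)$.

**Lemma 10** *For every underlying graph $G$ and every $\mathcal A$,*
$$\mathbb E f(G_1)=\Pr[\mathcal A\text{ fails on }\mathrm{Thin}(G_1,G_2)]\qquad\text{and}\qquad\mathrm{Var}\,f(G_1)\le\theta/4.$$

*Proof* Generate $G_1$ from independent bits $X_z$, one for each vertex and each edge $z$ of $G$. If $X_z=1$, draw a pair $Y_z$ as Split does. Otherwise put $Y_z=(0,0)$.

The two bits of $Y_z$ are then independent, each with mean $\hat\rho$ for an edge and $\hat\sigma$ for a vertex. So $\mathrm{Split}(G_1)$ consists of two independent thin views of $G$. The same is true of $\mathrm{Thin}(G_1,G_2)$, and the true alignments have the same joint distribution with the views. This gives the first identity.

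Let $F(Y)\in[0,1]$ be the failure probability given all pairs $Y_z$. Then $f(G_1)=\mathbb E[F(Y)\mid X]$. Consider an edge $z$. If $\rho_1=1$, then $X_z$ is constant. Otherwise $X_z$ depends on $Y_z$ only through the indicator of $Y_z\ne(0,0)$. Their squared maximal correlation is therefore
$$\frac{t(1-\rho_1)}{\rho_1(1-t)}\le\theta,$$
by (3). The same bound holds for vertices. Now Lemma 2 applies, and $\mathrm{Var}\,F(Y)\le1/4$. □

Lemma 10 lets us complete any procedure $\mathcal A$ to a de-anonymizer $\mathcal D_{\mathcal A}$. On input $(G_1,G_2)$ it acts as follows.

1. If $f(G_1)>\alpha/4$, return an alignment of maximum overlap, found by brute force.
2. Otherwise run $\mathcal A$ on $\mathrm{Thin}(G_1,G_2)$ and translate the result back to $G_1$ and $G_2$.

**Lemma 11** *There is a constant $C$ such that $\mathcal D_{\mathcal A}$ is a de-anonymizer for every $\mathcal A$.*

*Proof* Fix $G$. For the analysis, run Thin in both cases. Let $Z$ be the overlap of the true alignment on its output. The overlap achieved by $\mathcal D_{\mathcal A}$ is at least $Z$, unless case 2 occurs and $\mathcal A$ fails.

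If $\mathbb Ef(G_1)\le\alpha/2$, then by Lemma 10 this exception has probability at most $\alpha/2$. If $\mathbb Ef(G_1)>\alpha/2$, then by Chebyshev's inequality case 2 has probability at most
$$\frac{\theta/4}{(\alpha/4)^2}=\frac\alpha2.$$

Finally, $\mathbb EZ=\hat\rho^2\hat\sigma^4m$. The variance of $Z$ is at most $m$ if $\hat\sigma=1$. In general it is at most $2\Delta m$, where $\Delta$ is the maximum degree. For large $C$, Chebyshev's inequality gives $\Pr[Z<cm]\le\alpha/2$. □

### 6.2 Simulating the De-anonymizer

*Proof of Theorem 2* Fix the reduction and its input. By padding, we may assume that it makes exactly $\ell$ queries, where $\ell$ is a power of two.

Define a circuit $\Phi$ with input $(\omega,i,b,\omega')$. It runs the reduction with random bits $\omega$ and takes the $i$th query $(G_1,G_2)$. Using the random bits $\omega'$, it outputs $\mathrm{Thin}(G_1,G_2)$ if $b=0$, and $\mathrm{Split}(G_1)$ if $b=1$. An input with $b=1$ determines a true alignment of the output.

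Let $K=\lceil800\ell/\alpha\rceil$. On a pair of graphs $y$, the procedure $\mathcal A$ draws $K$ independent uniform preimages of $y$ under $\Phi$. Among the alignments determined by preimages with $b=1$, it returns one of largest overlap. If there is none, it returns the empty alignment.

Draw a uniform input of $\Phi$ and run $\mathcal A$ on the output. This input and the $K$ preimages are exchangeable. At most one of these $K+1$ strings has $b=1$ and a strictly larger overlap than all the others with $b=1$. Since $\Pr[b=1]=1/2$, we get
$$\mathbb E_{\omega,i}\,f(G_1)\le\frac{2}{K+1}.$$
By Markov's inequality and a union bound, the probability that some query has $f(G_1)>\alpha/4$ is at most $8\ell/(\alpha(K+1))\le0.01$.

By Lemma 11, the reduction errs with probability at most $1/3$ when it is run with $\mathcal D_{\mathcal A}$. So it errs with probability at most $1/3+0.01$ if every query is answered as in case 2.

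It remains to produce these answers with Sam. First request a random string consisting of $\omega$ and $10\ell^2$ blocks of the form $(i,b,\omega')$. Except with probability $0.01$, each index $i$ occurs in some block with $b=0$; take the first such block. Applying $\Phi$ to $\omega$ and this block gives the thinned $i$th query, and the blocks chosen for different $i$ use independent bits $\omega'$.

Now send Sam, $K$ times, the circuit that applies $\Phi$ to the positions of $\omega$ and of this block. Restricted to these positions, the replies are independent uniform preimages under $\Phi$. So we can run $\mathcal A$.

All these requests are made in parallel. We have decided the language with error at most $1/3+0.02$ in two rounds of requests, and Lemma 3 completes the proof. □

## 7 Few Deleted Edges

We now prove Theorem 3. The idea is that deleting one of two adjacent markers on a cycle hides which of them was deleted.

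Given $d$, let $p\in[d^2,2d^2]$ be prime and let $\ell=d^7$. Draw $A\in\mathbb Z_p^{d\times\ell}$ uniformly. We first build a colored graph, the *core*. Below, $x$ and $y$ range over $\mathbb Z_p$, and $i$ ranges over $1,\dots,d$.

- For $1\le h\le\ell$ there are *value vertices* $(h,x)$. They are joined by paths $(h,x),(h,x)',(h,x)'',(h,x+1)$.
- For $0\le h\le\ell$ there are *sum vertices* $[i,h,y]$.
- For $1\le h\le\ell$ there are *gates* $\langle i,h,y,x\rangle$. Such a gate is adjacent to $(h,x)$, to $[i,h-1,y]$ and to $[i,h,y+A_{ih}x]$.

The color of a vertex records its kind and its indices $i$ and $h$, but not $x$ or $y$. As an exception, the vertices $[i,0,0]$ and $[i,\ell,0]$ get colors of their own.

**Lemma 12** *Every color-preserving automorphism of the core acts on the value vertices as $(h,x)\mapsto(h,x+g_h)$ for some $g$ with $Ag=0$. Every such $g$ arises in this way.*

*Proof* The colored paths force the action on the value vertices with index $h$ to commute with $x\mapsto x+1$. So it is a translation by some $g_h$.

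The gates with $x=y=0$ connect $[i,0,0]$ to $[i,\ell,0]$. Their images connect the same two vertices and have $x=g_h$. Hence $\sum_hA_{ih}g_h=0$ for every $i$.

Conversely, given $g$ with $Ag=0$, translate the sum vertices by the partial sums of $Ag$, and move the gates accordingly. □

*Proof of Theorem 3* Number the $O(d^8)$ colors, and let $K=\lceil d^{\max\{16,7/\varepsilon\}}\rceil$. To obtain the uncolored graph $G$, attach $K+\kappa(\ell+2)$ leaves to each core vertex of color $\kappa$. Attach one extra leaf to each of the *marked* vertices $(h,0)$ and $(h,1)$. Every core vertex now has $(1+o(1))K$ leaves, and $\ell\le n^\varepsilon$.

Delete each edge with probability
$$1-\rho_2=\frac{2d\lceil\log_2p\rceil}{\ell K}.$$
Let $J$ be the set of indices $h$ for which a marked vertex $(h,0)$ or $(h,1)$ loses a leaf. The core has $O(\ell dp^2)$ vertices and edges. Therefore the following events hold a.a.s.

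1. At most $\ell$ edges are deleted, since the expected number is $O(d^6\log d)$.
2. No core edge is deleted, since the expected number is $O(d^6\log d/K)$.
3. For no $h$ do the value vertices with index $h$ lose two leaves in total. The expected number of such $h$ is $O(d^6\log^2d/\ell)$.
4. We have $2d\log_2p\le|J|\le d^2$, since $|J|$ is binomial with mean $(4+o(1))d\log_2p$.

Condition on these events, on $A$ and on $J$. For $h\in J$, exactly one value vertex $(h,e_h)$ still has an extra leaf. The vector $e\in\{0,1\}^J$ is uniform.

Consider any embedding of $G_2$ into $G$, and undo the random permutation. The embedding maps the core onto the core, since all other vertices have degree at most 1. It covers all but at most $\ell$ edges of $G$. So the numbers of leaves that a core vertex and its image have in $G$ differ by at most $\ell$. Hence the embedding preserves colors, and Lemma 12 gives a vector $g$ with $Ag=0$.

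A vertex with an extra leaf must be mapped to a marked vertex. For $h\notin J$ this forces $g_h=0$. For $h\in J$ it forces $e'_h:=e_h+g_h\in\{0,1\}$. So $g$ equals $e'-e$, extended by zeros, and $\|e'-e\|_2\le\sqrt{|J|}\le d$.

It remains to show that $e'\ne e$. Let $A_J$ consist of the columns of $A$ in $J$, and suppose that $A_Je=A_J\tilde e$. By Lemma 12, some automorphism of the core translates the value vertices by $\tilde e-e$, extended by zeros. It moves the remaining extra leaves with indices in $J$ from $e$ to $\tilde e$. It also preserves the conditional distribution of all other deletions.

Therefore the distribution of the permuted graph $G_2$ depends on $e$ only through $A_Je$. The vector $e'$ can be read off from $G$, $G_2$, $J$ and the embedding, so it too depends on $e$ only through $A_Je$. Consequently, the algorithm finds an embedding with $e'=e$ with probability at most $p^d2^{-|J|}=o(1)$.

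Given $A$, we can generate $G$ and $G_2$ ourselves, run the algorithm, and compute $e'-e$. Lemma 4 with $\beta=d$ completes the proof. □

## 8 Conclusion

We gave two results on de-anonymizing independent subsamples of an arbitrary graph. If noisy 4XOR is hard, then deleting any constant fraction of the edges at random can prevent efficient algorithms from matching an $\varepsilon$-fraction of the edges, even for bounded degrees. At the same time, matching a suitable constant fraction is not NP-hard under non-adaptive black-box reductions, unless the polynomial hierarchy collapses. The second result is specific to random noise: it uses that one subsample can imitate two.

Three questions remain open. Theorem 2 does not cover adaptive reductions, nor the task of reaching the full overlap of the true alignment. We do not know whether the gap of Theorem 1 follows from lattice assumptions such as the one in Theorem 3. Finally, it would be valuable to have a reduction whose underlying graph is an Erdős–Rényi or Chung–Lu graph.
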